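\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\DeclareMathOperator{\cost}{cost}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\caze}[2]{\smallskip\noindent\textbf{Case #1:} \textit{#2}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}

\title{A $3/2$-approximation for weighted correlation clustering\\ with bounded cluster sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The C$^3$ method of Hou, Emad, Puleo, Ma and Milenkovic finds modules of cancer genes by solving a correlation clustering problem. Its clusters have at most $K+1$ vertices, and its edge weights satisfy $w^+_e\le1\le w^+_e+w^-_e$. The method comes with an approximation ratio of $9$. We give a deterministic polynomial-time algorithm with ratio $3/2$ for every fixed $K$, under the same weight conditions. When $K$ is part of the input and the negative weights are at most $\tau$, we obtain ratio $3/2+\eps$ in time $2^{\poly(\min\{K,\tau\}/\eps)}$ times a fixed polynomial. This improves the best known ratio even for unweighted instances, where it was $1.7537+\eps$. Under the Unique Games Conjecture, a constant ratio below $2$ is NP-hard when $K$ and $\tau$ are both unrestricted. The size bound is never violated, and the proof needs no computer assistance.
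\end{abstract}

\section{Introduction}

Genes in a common cancer pathway tend to be mutated in different patients. Hou et al.~\cite{Hou} turned this observation into a clustering problem. They encode mutual exclusivity, coverage, network proximity and co-expression as weights on pairs of genes, and they cap the cluster sizes so that the resulting modules remain interpretable. Their theoretical result is that rounding a linear program (LP) gives a $9$-approximation for this problem.

Size-bounded correlation clustering was introduced by Puleo and Milenkovic~\cite{PM}. For the same class of weights, their LP rounding has ratio about $6.275$, which drops to $6$ if the negative weights are at most $1$. Later progress concerns unweighted instances. Ji et al.~\cite{Ji} obtained $5.37$. Kononov and Il'ev obtained $3/2$ for clusters of size at most three and $13/7$ for size at most four (see~\cite{Ma}). Recently, Ma et al.~\cite{Ma} gave a randomized $(1.7537+\eps)$-approximation for an arbitrary size bound.

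Stronger results are known for unweighted instances without a size bound. There the ratio has fallen through a sequence of papers~\cite{BBC,CGW,ACN,CMSY,CLN,CLLN,Cao,GS} to just below $4/3$~\cite{AK}. Two obstacles keep these algorithms from applying to the problem of~\cite{Hou}. Their pivot steps can create oversized clusters, and their analyses do not allow a negative edge to be much heavier than a positive one. We overcome both and reach the ratio $3/2$.

Section~\ref{sec:approach} defines the problem and relates our method to earlier ones. Section~\ref{sec:methods} gives the algorithm, Section~\ref{sec:results} states its guarantees, and Section~\ref{sec:discussion} discusses their limits. All proofs are in the Supplement.

\section{Approach}\label{sec:approach}

An instance consists of a complete graph on a set $V$ of $n$ vertices, an integer $K\ge1$, and nonnegative rational weights with
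\begin{equation}\label{eq:W}
w^+_e\le1\qquad\text{and}\qquad w^+_e+w^-_e\ge1\qquad\text{for every edge }e.
\end{equation}
A set $C\subseteq V$ is \emph{feasible} if $1\le|C|\le K+1$. A feasible clustering is a partition of $V$ into feasible sets. It pays $w^+_e$ for each edge between clusters and $w^-_e$ for each edge inside a cluster. We write $\OPT$ for the least cost of a feasible clustering, $L$ for the length of the input, and $\tau=\max\{1,\max_e w^-_e\}$. An instance is \emph{unweighted} if every $(w_e^+,w_e^-)$ is $(1,0)$ or $(0,1)$.

Our algorithm uses a fractional solution only to give each edge a \emph{budget}. It then repeatedly searches for a feasible cluster whose cost is covered by the budgets of the edges it touches, and removes that cluster. If no such cluster exists, we derive a linear inequality that holds for every feasible clustering and fails for the fractional solution. The ellipsoid method then supplies a new fractional solution.

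The closest framework is that of Cohen-Addad, Lee, Li and Newman~\cite{CLLN}, who combine two roundings inside the ellipsoid method. Our first budget is the cost of their set-based rounding. Charging by triangles goes back to~\cite{ACN}, and variables describing the partition of a triple are used in~\cite{CLN}. Moving charge between triangles by means of covariances is due to Cao et al.~\cite{Cao}; we use the single-variance form of Garc\'ia-Soriano and Schohn~\cite{GS}. Our cluster search plays the role of the dual separation routine of~\cite{GS}, which Ma et al.~\cite{Ma} adapted to size bounds.

The main new ingredient is the inequality for the second budget. Ma et al.\ pivot first and then pay to split the oversized clusters. Our pivot step occurs only in the analysis, and it only subdivides a cluster of a feasible clustering, so nothing ever becomes oversized. Vertices weakly attached to the pivot are split off at random as singletons. The probabilities are chosen so that each negative weight pays for itself, however large it is.

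\section{Methods}\label{sec:methods}

\subsection{Clustering Weights and Budgets}

The \emph{incidence vector} $(Y,T)$ of a clustering has $Y_{uv}=1$ if $u,v$ share a cluster, $T_{uvz}=1$ if $u,v,z$ share a cluster, and zeros otherwise. It lies in the polytope $\mathcal Q$ of all $(y,t)$ such that
\begin{equation}\label{eq:Q}
0\le y_{uv}\le1,\qquad 0\le t_{uvz}\le\min\{y_{uv},y_{uz},y_{vz}\},\qquad y_{uv}+y_{uz}+y_{vz}-2t_{uvz}\le1
\end{equation}
for all pairs and triples of distinct vertices. We always write $x=1-y$, and we set $\cost(y)=\sum_e(w^+_ex_e+w^-_ey_e)$. A point of $\mathcal Q$ defines two budgets:
\begin{equation}\label{eq:budgets}
b^1_e=\frac{2w^+_ex_e+w^-_ey_e}{1+x_e},\qquad b^2_e=3(w^+_ex_e+w^-_ey_e)-b^1_e .
\end{equation}
Both lie in $[0,3\tau]$, and $\sum_e(b^1_e+b^2_e)=3\cost(y)$.

\begin{definition}
Fix budgets $b$ and a set $U\subseteq V$ of unclustered vertices. For $C\subseteq U$, let
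\[
\varphi(C)=\sum_{v\in C,\ z\in U\setminus C}w^+_{vz}+\sum_{e\subseteq C}w^-_e,\qquad
b(C)=\sum_{e\subseteq U,\ e\cap C\ne\emptyset}b_e .
\]
The \emph{surplus} of $C$ is $\sigma(C)=b(C)-\varphi(C)$.
\end{definition}

\subsection{Clustering Algorithm}

For $\delta\ge0$, a \emph{$\delta$-search} is a procedure that, given $U$ and $b$, does one of two things:
\begin{itemize}
\item it returns a feasible $C\subseteq U$ with $\varphi(C)\le(1+\delta)b(C)$; or
\item it reports, correctly, that every feasible $C\subseteq U$ has $\sigma(C)<0$.
\end{itemize}
Trying all feasible sets is a $0$-search. Lemma~\ref{lem:search} gives a $\delta$-search for $\delta>0$ whose time bound does not involve $K$.

\begin{algorithm}[h]
\caption{Round or separate}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $(y,t)\in\mathcal Q$ and $\delta\ge0$.
\FOR{$i=1,2$}
\STATE Set $U=V$ and $\mathcal C_i=\emptyset$.
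\WHILE{$U\ne\emptyset$}
\STATE Run a $\delta$-search on $U$ with the budgets $b^i$.
\IF{it returns a set $C$}
\STATE Add $C$ to $\mathcal C_i$ and delete it from $U$.
\ELSE
\STATE Stop and return the separating inequality of Lemma~\ref{lem:cut}.
\ENDIF
\ENDWHILE
\ENDFOR
\STATE Return the cheaper of $\mathcal C_1$ and $\mathcal C_2$.
\end{algorithmic}
\end{algorithm}

The full algorithm performs a binary search on the value of $\OPT$. For each guess it runs the ellipsoid method, with Algorithm~\ref{alg} as the separation routine.

\section{Results}\label{sec:results}

\begin{theorem}\label{thm:main}
For instances satisfying \eqref{eq:W}, there are deterministic algorithms that find a feasible clustering
\begin{enumerate}
\item[(a)] of cost at most $\frac32\OPT$, in time $n^{K+1}\poly(L)$;
\item[(b)] of cost at most $(\frac32+\eps)\OPT$, in time $2^{\poly(\min\{K,\tau\}/\eps)}\poly(L)$, for any given $\eps\in(0,1]$.
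\end{enumerate}
The degrees of the polynomials are absolute constants.
\end{theorem}

Part (a) covers a constant size bound with arbitrary negative weights, which is the setting of the analysis in~\cite{Hou}. The weights that C$^3$ computes from mutation data have $\tau\le\max\{1,a\}$, where $a$ is a scaling constant chosen by the user. Part (b) therefore handles those instances in polynomial time for every $K$.

When $K$ and $\tau$ are both large, the running times above are not polynomial. For completeness, we note that the same greedy scheme has a simple guarantee there too.

\begin{proposition}\label{prop:four}
All instances satisfying \eqref{eq:W} admit a deterministic $4$-approximation in time $\poly(L)$.
\end{proposition}

The table compares Theorem~\ref{thm:main} with earlier ratios.
\begin{center}
\begin{tabular}{lll}
\hline
Instances & Earlier ratios & Theorem~\ref{thm:main}\\
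\hline
weights \eqref{eq:W}, $K$ fixed, any $\tau$ & $9$ \cite{Hou}; about $6.275$ \cite{PM} & $3/2$\\
weights \eqref{eq:W}, $\tau$ fixed, any $K$ & $9$ \cite{Hou}; from $6$ to about $6.275$ \cite{PM} & $3/2+\eps$\\
unweighted, any $K$ & $5.37$ \cite{Ji}; $1.7537+\eps$, randomized \cite{Ma} & $3/2+\eps$\\
\hline
\end{tabular}
\end{center}

\section{Discussion and Conclusion}\label{sec:discussion}

Theorem~\ref{thm:main} needs some restriction on $K$ or $\tau$. Given a graph, put weights $(1,0)$ on its edges and $(0,n)$ on its non-edges, and take $K=n-1$. The result is the cluster deletion problem. Under the Unique Games Conjecture, that problem is NP-hard to approximate within any constant below $2$~\cite{Adr,AKV,CX}. So bounding either parameter makes the problem strictly easier to approximate, assuming the conjecture and $\mathrm P\ne\mathrm{NP}$.

The ratio $3/2$ also cannot be proved against the size-bounded cluster LP of~\cite{Ma}, which covers $V$ fractionally by feasible sets. Take $K+2$ vertices with all weights $(1,0)$, so that $\OPT=K+1$. Giving each $(K+1)$-set the value $1/(K+1)$ costs only $(K+2)/2$, and the gap tends to $2$. The pair and triple values of this fractional cover violate the last constraint in \eqref{eq:Q}.

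Our contribution is a worst-case guarantee. The algorithm uses the ellipsoid method and has large constants, and we have not tested it on genomic data. It remains open whether the ratio $4/3$, known for the unweighted problem without a size bound, can be attained here.

\newpage
\section*{Supplement -- Theoretical Performance Guarantees}

We first prove inequalities for one edge and for one triangle. They yield the separating inequality used in Algorithm~\ref{alg}. We then construct the $\delta$-search, and finally add up the charges.

\subsection*{Inequalities for one edge}

For $y\in[0,1]$ and $x=1-y$, define the following functions of $y$:
\[
r=\frac{2x^2}{1+x},\quad g=1+y-r=y\Big(2+\frac{x}{1+x}\Big),\quad h=4xy,\quad
p=\min\Big\{1,\frac{1+g}2,2g\Big\},\quad q=1-p .
\]
A subscript indicates the argument; for example, $g_e=g(y_e)$. With this notation,
\begin{equation}\label{eq:b2}
b^2_e=w^+_e(2-g_e)+w^-_eg_e .
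\end{equation}
The next facts follow from the definitions and from $g'(y)=3-2/(2-y)^2$. We use them without further mention.

\begin{observation}
We have $r\ge x^2$ and $0\le h\le1$. The functions $g$ and $p$ are nondecreasing, and $g(y)/y$ is nonincreasing. Moreover,
\[
2y\le g\le\min\{2,\ 5y/2,\ 2y+1/4\}\qquad\text{and}\qquad g\le2p\le1+g .
\]
For $y\le1/2$ we also have $g\ge7y/3$, $g'\ge2$ and $p\ge\min\{4y,\ 1/2+y\}$.
\end{observation}

\begin{lemma}
For all $y\in[0,1]$,
\begin{align}
p^2(1+g)&\le2g,\label{S0}\\
h^2x&\le2r,\label{S1}\\
y(13x/4-h)&\le r,\label{S2}\\
q(4y+1/2)&\le r,\label{S3}\\
x^2/2+x^3/4+h^2xy/2+qy(2y+5/2)&\le r.\label{S4}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{S0} is clear if $g\ge1$. If $g\le1/3$, then $4g^2(1+g)\le2g$. If $1/3\le g\le1$, then $(1+g)^3/4\le2g$, since the left side is convex and the inequality holds at both endpoints.

Inequalities \eqref{S1} and \eqref{S2} follow from the identities
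\[
h^2x=2r\,h(1-x^2),\qquad r-y(13x/4-h)=\frac{x\,[(2x-1)^2(4x+3)+x^2]}{4(1+x)} .
\]

For the last two inequalities, note that $h^2xy/2=8x^3y^3$, and put
\[
A=r-\frac{x^2}2-\frac{x^3}4=x^2\Big(\frac{1+y}4+\frac y{2-y}\Big).
\]

\caze{1}{$q=0$.} Then \eqref{S3} is trivial and $y>0$. By Cauchy--Schwarz, $\frac1{4y}+\frac1{2-y}\ge\frac98$, so $A\ge\frac{11}8x^2y$. Since $xy^2\le4/27$, we have $8x^3y^3\le\frac{32}{27}x^2y$. This gives \eqref{S4}.

\caze{2}{$q>0$.} Then $g<1$, so $y<3/7$. With $\gamma=7y/3\le g$, we have $q\le\max\{(1-\gamma)/2,\ 1-2\gamma\}$. Hence $q\gamma\le1/8$, that is, $qy\le3/56$. Also $p\ge g\ge2y$, so $q\le2x-1$. Therefore
\[
q(4y+1/2)\le3/14+x-1/2\le x-1/4\le x^2\le r,
\]
which is \eqref{S3}.

For \eqref{S4}, we use $4A\ge x^2(1+3y)=1+y-5y^2+3y^3$. Since $x^3y^2\le108/3125$, we also have $32x^3y^3\le1.12\,y$. If $y\le1/7$, then $4A\ge1$, whereas
\[
32x^3y^3+4qy(2y+5/2)\le0.16+9/14<1 .
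\]
If $1/7\le y<3/7$, then $q\le(1-7y/3)/2$, and so
\[
4A-32x^3y^3-4qy(2y+5/2)\ge1-5.12\,y+\tfrac83y^2+\tfrac{37}3y^3 .
\]
This cubic is convex for $y\ge0$. Its tangent line at $y=0.3$ is $0.037-0.19(y-0.3)$, which is positive for $y\le3/7$.
\end{proof}

\subsection*{The inequality for one triangle}

Fix a point of $\mathcal Q$ and a triangle. Number its edges $1,2,3$, and let $y_1,y_2,y_3,t$ be its variables. For $\{i,j,k\}=\{1,2,3\}$, define
\begin{align*}
P_i&=g_i\,t\,p_jp_k-(g_i-1)(y_j+y_k),\\
N_i&=g_i(y_j+y_k)-(1+g_i)\,t\,p_jp_k,\\
c_i&=h_jh_k(t-y_jy_k).
\end{align*}
In Lemma~\ref{lem:cut}, $P_i$ and $N_i$ will be the surplus per unit of positive and of negative weight on edge $i$ when the opposite vertex is the pivot. The term $c_i$ will come from a variance.

\begin{lemma}\label{lem:tri}
If the weights satisfy \eqref{eq:W}, then $\displaystyle\sum_{i=1}^3\big(w^+_iP_i+w^-_iN_i-w^+_jw^+_kc_i\big)\ge0$.
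\end{lemma}

\begin{proof}
Put $a_i=y_i-t$, $d_i=a_j+a_k$ and $s=1-t-a_1-a_2-a_3$. These numbers are nonnegative by \eqref{eq:Q}. We have $x_i=d_i+s$ and $y_j+y_k=2t+d_i$. Substituting $g_i=2-x_i-r_i$ gives
\begin{equation}\label{eq:P}
P_i=ts-a_id_i+(t+d_i)r_i-t\,g_i(1-p_jp_k).
\end{equation}
Since $t-y_jy_k=t(s+a_i)-a_ja_k$, we also have
\begin{equation}\label{eq:c}
c_i\le h_jh_k\,t(s+a_i).
\end{equation}

\step{Negative weights pay for themselves.} We claim that $N_i\ge0$. This is clear if $t=0$, so let $t>0$. The function $\kappa(y)=y+y/g(y)$ is increasing, so \eqref{S0} gives $p_j^2\kappa(t)\le p_j^2\kappa(y_j)\le2y_j$, and likewise for $k$. Hence $p_jp_k\kappa(t)\le y_j+y_k$. As $g_i\ge g(t)$,
\[
N_i=g_i(y_j+y_k-tp_jp_k)-tp_jp_k\ge g(t)\big(y_j+y_k-p_jp_k\kappa(t)\big)\ge0 .
\]

We may therefore lower each $w^-_i$ to $1-w^+_i$. The sum in the lemma is then affine in each $w^+_i\in[0,1]$ separately. It suffices to treat $w^+\in\{0,1\}^3$, and we call edge $i$ \emph{positive} if $w^+_i=1$. If no edge is positive, the sum is $N_1+N_2+N_3\ge0$. Up to symmetry, three cases remain.

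\caze{1}{Only edge $1$ is positive.} The sum is $P_1+N_2+N_3$. If $g_1\le1$, then $P_1\ge0$ and we are done. Otherwise $p_1=1$, so $N_2\ge2y_1y_2-tp_3$ and $N_3\ge2y_1y_3-tp_2$. Thus
\[
P_1+N_2+N_3\ge(2y_1+1-g_1)(y_2+y_3)-t(p_2+p_3-p_2p_3)\ge\tfrac34\cdot2t-t\ge0 .
\]

\caze{2}{Exactly the edges $1$ and $2$ are positive.} Put $H=h_1h_2$ and $m=y_1+y_2$. In the sum $P_1+P_2+N_3-c_3$, the numbers $p_1,p_2$ occur only in the term
\[
t\,[\,g_1p_2p_3+g_2p_1p_3-(1+g_3)p_1p_2\,].
\]
The coefficient of $p_2$ is nonpositive, because $g_1\le2p_1$ and $2p_3\le1+g_3$. Once $p_2$ is replaced by $1$, the coefficient of $p_1$ is nonpositive too, because $g_2\le2$. Replacing both by $1$, we find that the sum is at least
\[
\Psi=tp_3(g_1+g_2)-t+g_3(m-t)-(g_1-1)(y_2+y_3)-(g_2-1)(y_1+y_3)-H(t-y_1y_2).
\]

\emph{Suppose first that $y_3\ge1/2$.} Then $g_3\ge1$ and $p_3=1$. The computation behind \eqref{eq:P}, together with \eqref{eq:c}, gives
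\[
\Psi\ge2ts-a_1d_1-a_2d_2+t(r_1+r_2)+d_3-Ht(s+a_3).
\]
Here $d_3=a_1+a_2\ge a_1d_1+a_2d_2$ and $H\le1$. Since $a_3\le\min\{x_1,x_2\}$, inequality \eqref{S1} gives $Ha_3\le(h_1^2x_1+h_2^2x_2)/2\le r_1+r_2$. Hence $\Psi\ge0$.

\emph{Now suppose that $y_3<1/2$.} For fixed $t,y_1,y_2$, the expression $\Psi$ is nondecreasing in $y_3\in[t,1/2]$. Indeed, $p$ is nondecreasing, and
\[
g'(y_3)(m-t)\ge2(m-t)\ge m\ge(g_1-1)+(g_2-1).
\]
Setting $y_3=t$ and using $g_i-1=y_i-r_i$, we obtain
\[
\Psi\ge t(1-H)+g(t)(m-t)-t\,q(t)(g_1+g_2)+\big[y_2r_1+y_1r_2-(2-H)y_1y_2\big].
\]
The first term is nonnegative. Since $t\le y_i$, we have $t(g_1+g_2)\le m\,g(t)$. By \eqref{S2} and $H\ge h_1+h_2-1$, the bracket is at least $y_1y_2\big(\frac{13}4(x_1+x_2)-3\big)$. Therefore
\begin{equation}\label{eq:Psi}
\Psi\ge g(t)\big(m\,p(t)-t\big)+\tfrac14y_1y_2(14-13m).
\end{equation}
If $m\le1/4$, the first term is at least $-\frac52t^2$ and the second is at least $\frac{43}{16}t^2$, so $\Psi\ge0$. If $m\ge1/4$, then $m\,p(t)\ge\min\{4tm,\ m/2\}\ge t$, so the first term is nonnegative. This settles all $m\le14/13$.

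Finally, let $m=1+\xi$ with $\xi>1/13$. Since $m-t=t+d_3\le1$, we have $\xi\le t<1/2$. The first term of \eqref{eq:Psi} is at least $2t\,(m\min\{3t,1/2\}+\xi t)$, which increases with $t$. Also $y_1y_2\le m^2/4$. Thus
\[
16\Psi\ge32\xi\big(m\min\{3\xi,1/2\}+\xi^2\big)-m^2(13\xi-1).
\]
For $\xi\le1/6$, using $m\le2$, the right side is at least $m(96\xi^2-26\xi+2)$. This is positive because the discriminant is negative. For $1/6\le\xi<1/2$, the right side equals $19\xi^3-9\xi^2+5\xi+1$, which is positive because $9\xi^2\le5\xi$.

\caze{3}{All three edges are positive.} The sum is $\sum_i(P_i-c_i)$. We distribute its negative terms among the three edges. Since $1-p_jp_k\le q_j+q_k$,
\[
\sum_i t\,g_i(1-p_jp_k)\le\sum_i t\,q_i(g_j+g_k)\le\sum_i t\,q_i(4t+2d_i+1/2).
\]
By \eqref{eq:c} and $h_jh_k\le(h_j^2+h_k^2)/2$,
\[
\sum_ic_i\le\sum_i t\,h_i^2(s+d_i/2).
\]
Let $\alpha=a_1+a_2+a_3$, so that $t+s+\alpha=1$ and $\sum_id_i=2\alpha$. By convexity, $\sum_id_i^2\ge\frac43\alpha^2$ and $\sum_id_i^3\ge\frac89\alpha^3$. Hence
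\[
\sum_ia_id_i\le\tfrac23\alpha^2=\tfrac23\alpha^2(t+s)+\tfrac23\alpha^3\le\sum_i\big(\tfrac12(t+s)d_i^2+\tfrac34d_i^3\big).
\]
In view of \eqref{eq:P}, it now suffices to prove the following for a single edge, whose index we drop. For fixed $y$, all $t\in[0,y]$ and all $d\in[0,x]$, with $s=x-d$,
\[
\Phi(t,d):=ts+(t+d)r-\tfrac12(t+s)d^2-\tfrac34d^3-th^2(s+d/2)-tq(4t+2d+1/2)\ge0 .
\]
The function $\Phi$ is concave in $t$, so we check $t=0$ and $t=y$. First,
\[
\Phi(0,d)=d\,(r-sd/2-3d^2/4)\ge d\,(x^2-3x^2/4)\ge0 .
\]
For $t=y$ we have $t+s=1-d$, so $\Phi(y,d)$ is an affine function of $d$ minus $(d^2/2+d^3/4)$. It is therefore concave in $d$. At the two endpoints,
\begin{align*}
\Phi(y,0)&=y\,\big[x(1-h^2)+r-q(4y+1/2)\big],\\
\Phi(y,x)&=r-x^2/2-x^3/4-h^2xy/2-qy(2y+5/2).
\end{align*}
These are nonnegative by \eqref{S3} and \eqref{S4}.
\end{proof}

\subsection*{The separating inequality}

\begin{lemma}\label{lem:cut}
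Let $(y,t)\in\mathcal Q$, let $b$ be $b^1$ or $b^2$, and let $U\ne\emptyset$. Suppose that $\sigma(C)<0$ for every feasible $C\subseteq U$. Then one can compute in polynomial time a rational affine function $\Lambda$ such that $\Lambda(y,t)\ge0$, while $\Lambda(Y,T)<0$ for the incidence vector of every feasible clustering of $V$.
\end{lemma}

\begin{proof}
Throughout the proof, $b_e,g_e,h_e,p_e$ are constants computed from the given point $y$.

\caze{1}{$b=b^1$.} Define
\[
\Lambda(Y,T)=\sum_{e\subseteq U}\big[(2-Y_e)b_e-2w^+_e(1-Y_e)-w^-_eY_e\big].
\]
For a feasible clustering, this is the sum of $\sigma(C\cap U)$ over the clusters $C$ that meet $U$, so it is negative. At $(y,t)$ every summand vanishes by \eqref{eq:budgets}.

\caze{2}{$b=b^2$.} Take a feasible clustering with incidence vector $(Y,T)$. For $u\in U$, let $S_u$ be the intersection of $U$ with the cluster of $u$. Partition $S_u$ at random as follows. Each $v\in S_u\setminus\{u\}$ independently stays with $u$ with probability $p_{uv}$, and otherwise becomes a singleton. Let $Z_u$ be the expected sum of the surpluses of the parts, all measured with respect to the same set $U$. Every part is feasible, so $Z_u<0$. Hence
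\begin{equation}\label{eq:Lambda}
\sum_{u\in U}\Big[Z_u-\frac12\Big(\sum_{v\in U\setminus\{u\}}w^+_{uv}h_{uv}(Y_{uv}-y_{uv})\Big)^2\Big]<0 .
\end{equation}

We now write the left side as an affine function of $(Y,T)$. By \eqref{eq:b2}, an edge $e\subseteq U$ contributes
\[
|e\cap C|\,\beta_e+\mathbf 1[e\subseteq C]\,\beta'_e
\]
to $\sigma(C)$, where $\beta_e=w^+_e(1-g_e)+w^-_eg_e$ and $\beta'_e=w^+_eg_e-w^-_e(1+g_e)$. Therefore
\[
Z_u=\sum_{v\in U\setminus\{u\}}\big[(1+Y_{uv})\beta_{uv}+p_{uv}Y_{uv}\beta'_{uv}\big]
+\sum_{vz\subseteq U\setminus\{u\}}\big[(Y_{uv}+Y_{uz})\beta_{vz}+p_{uv}p_{uz}T_{uvz}\beta'_{vz}\big].
\]
Expand the squares in \eqref{eq:Lambda} using $Y_{uv}^2=Y_{uv}$ and $Y_{uv}Y_{uz}=T_{uvz}$. Let $\Lambda$ be the resulting affine function. Its coefficients do not depend on the clustering.

It remains to evaluate $\Lambda$ at $(y,t)$. There, the linearized $(Y_{uv}-y_{uv})^2$ equals $x_{uv}y_{uv}$, and the linearized $(Y_{uv}-y_{uv})(Y_{uz}-y_{uz})$ equals $t_{uvz}-y_{uv}y_{uz}$. The terms belonging to a triangle of $U$ thus add up to the sum in Lemma~\ref{lem:tri}, which is nonnegative. The other terms belong to ordered pairs $(u,v)$. Dropping the subscript $uv$, each such pair contributes
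\[
w^+(r-gqy)+w^-\big(g(1+y)-(1+g)py\big)-\tfrac12(w^+)^2h^2xy .
\]
The coefficient of $w^-$ is at least $g-y\ge0$. The remaining terms add up to at least $w^+(r-gqy-h^2xy/2)$, which is nonnegative by \eqref{S4} and $g\le2$. So $\Lambda(y,t)\ge0$.
\end{proof}

\subsection*{Searching for a cluster}

As in~\cite{GS}, we first confine the unknown cluster to a set of comparable size. We then distinguish clusters of small and of large cost, in the manner of~\cite{GG}. For large cost we use exhaustive sampling~\cite{AKK} and pipage rounding~\cite{AS}.

\begin{lemma}\label{lem:search}
Let $1/\delta$ be a positive integer. For budgets in $[0,3\tau]$, there is a deterministic $\delta$-search whose running time is $2^{\poly(\tau/\delta)}$ times a fixed polynomial in the length of its input.
\end{lemma}

\begin{proof}
Let $F(C)=\varphi(C)-(1+\delta)b(C)$ and $M=7\tau$. Then
\begin{equation}\label{eq:F}
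F(C)=\sum_{v\in C}\ell_v+\sum_{e\subseteq C}B_e,\qquad \ell_v=F(\{v\}),\quad B_e=w^-_e-2w^+_e+(1+\delta)b_e,\quad |B_e|\le M .
\end{equation}
The procedure builds a list of candidates and returns any feasible candidate with $F\le0$. If there is none, it reports that all surpluses are negative. We must show that it finds a set whenever some feasible set has $\sigma\ge0$.

The list includes all singletons, so we may assume that $\ell_v>0$ for all $v\in U$. Let $C^*$ be an inclusion-minimal feasible set with $\sigma(C^*)\ge0$. Put $m=|C^*|$ and $\varphi^*=\varphi(C^*)$. Then $m\ge2$ and
\begin{equation}\label{eq:slack}
F(C^*)\le-\delta\varphi^* .
\end{equation}
The procedure tries every value of $m$, and runs the constructions of both cases below.

\step{Confining $C^*$.} Let $v\in C^*$. Since $\ell_v>0$, we have $\sigma(\{v\})\le-\frac\delta2\varphi(\{v\})$. By minimality and \eqref{eq:W},
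\begin{align*}
0<\sigma(C^*)-\sigma(C^*\setminus\{v\})&=\sigma(\{v\})+\sum_{z\in C^*\setminus\{v\}}(2w^+_{vz}-w^-_{vz}-b_{vz})\\
&\le-\frac\delta2\varphi(\{v\})+\sum_{z\in C^*\setminus\{v\}}(3w^+_{vz}-1).
\end{align*}
This has two consequences. First, $C^*$ lies in $W=\{v\in U:\varphi(\{v\})\le4m/\delta\}$. Second, the average of $w^+_{vz}$ over $z\in C^*\setminus\{v\}$ is at least $1/3$, so at least a fifth of these weights are at least $1/6$.

For $v\in W$, let $J(v)=\{v\}\cup\{z\in W\setminus\{v\}:w^+_{vz}\ge1/6\}$. Then $|J(v)|\le25m/\delta$ for $v\in W$, and $|J(v)\cap C^*|\ge m/5$ for $v\in C^*$. Choose a maximal $R\subseteq C^*$ such that the sets $J(v)\cap C^*$, $v\in R$, pairwise share fewer than $m/75$ elements. Six such sets would cover more than $6m/5-15m/75=m$ elements, so $|R|\le5$. By maximality, $C^*$ lies in
\[
X=\{v\in W:\ |J(v)\cap J(z)|\ge m/75\text{ for some }z\in R\}.
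\]
Counting triples $(z,z',v)$ with $z\in R$, $z'\in J(z)$ and $v\in J(z')$ gives $|X|\,m/75\le5(25m/\delta)^2$. Hence $|X|\le\lambda m$, where $\lambda=3\cdot10^5/\delta^2$. The procedure tries all $O(n^5)$ choices of $R$ and keeps those with $m\le|X|\le\lambda m$.

\caze{1}{$\varphi^*\le\delta m^2/(16M)$.} By averaging, some $u\in C^*$ satisfies
\[
\sum_{v\in U\setminus C^*}w^+_{uv}+\sum_{v\in C^*\setminus\{u\}}w^-_{uv}\le2\varphi^*/m .
\]
Let $C_0=\{u\}\cup\{v\in U\setminus\{u\}:w^+_{uv}>1/2\}$ and $D^*=C_0\triangle C^*$. Each vertex of $D^*$ contributes at least $1/2$ to the left side, so $|D^*|\le4\varphi^*/m$. By \eqref{eq:F}, for every $D\subseteq U$, the value $F(C_0\triangle D)$ is within $M|D|^2/2$ of
\begin{equation}\label{eq:lin}
F(C_0)+\sum_{v\in D}\big(F(C_0\triangle\{v\})-F(C_0)\big).
\end{equation}
Try every $u$ and all values of $|D^*\cap C_0|$ and $|D^*\setminus C_0|$. By sorting, find a set $D$ with these two cardinalities that minimizes \eqref{eq:lin}, and list $C=C_0\triangle D$. For the correct choices, $|C|=m$, and \eqref{eq:slack} gives
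\[
F(C)\le F(C^*)+M|D^*|^2\le-\delta\varphi^*+16M(\varphi^*)^2/m^2\le0 .
\]

\caze{2}{$\varphi^*>\delta m^2/(16M)$.} Put $\nu=|X|$, $\eta=\delta^2/(16M\lambda^2)$ and $k=\lceil(4M/\eta)^2\rceil$. By \eqref{eq:slack}, $F(C^*)\le-\eta\nu^2$. If $\nu\le k$, list all subsets of $X$. So assume that $\nu>k$.

View $B$ as a symmetric matrix on $X$ with zero diagonal. Extend $F$ to $[0,1]^X$ by $F(\zeta)=\ell\cdot\zeta+\frac12\zeta\cdot B\zeta$, and let $\zeta^*$ be the indicator vector of $C^*$. Take a prime $\pi\in[\nu,2\nu]$ and identify $X$ with a subset of $\mathbb Z_\pi$. For uniformly random $\alpha,\alpha'\in\mathbb Z_\pi$, the points $v_j=\alpha+j\alpha'$, $1\le j\le k$, are uniform and pairwise independent. Hence, for each $v\in X$, the estimate
\[
A_v=\frac\pi k\sum_{j:\ v_j\in C^*}B_{vv_j}
\]
has mean $(B\zeta^*)_v$ and variance at most $\pi^2M^2/k$. For some $\alpha,\alpha'$ we therefore have
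\[
\|A-B\zeta^*\|_1\le\nu\pi M/\sqrt k\le\eta\nu^2/2 .
\]
Try all $\alpha,\alpha'$ and all $2^k$ possibilities for $\{j:v_j\in C^*\}$. For each resulting $A$, use linear programming to minimize
\[
\ell\cdot\zeta+\tfrac12A\cdot\zeta+\tfrac12\|B\zeta-A\|_1\qquad\text{over }\zeta\in[0,1]^X\text{ with }\textstyle\sum_v\zeta_v=m .
\]
This objective lies between $F(\zeta)$ and $F(\zeta)+\|B\zeta-A\|_1$. For the correct $A$, the minimizer thus satisfies $F(\zeta)\le F(C^*)+\eta\nu^2/2\le-\eta\nu^2/2$.

If $\zeta$ is not integral, it has at least two fractional coordinates, because its sum is an integer. Shift mass between two of them, in a direction in which the derivative of $F$ at $\zeta$ is nonpositive, until one becomes integral. The second-order term raises $F$ by at most $M$. After at most $\nu$ such steps we have a set $C$ of size $m$, which we list. Since $\nu>k\ge2M/\eta$, it satisfies $F(C)\le-\eta\nu^2/2+M\nu\le0$.

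\smallskip
In total there are $2^kn^{O(1)}$ candidates, where $k=\poly(\tau/\delta)$, and each is computed in polynomial time.
\end{proof}

\subsection*{The total cost}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that Algorithm~\ref{alg} returns a clustering. In each of its two passes, the cost and the budget of an edge are counted exactly once, namely when the edge first loses an endpoint from $U$. Hence $\cost(\mathcal C_i)\le(1+\delta)\sum_eb^i_e$, and
\begin{equation}\label{eq:final}
\min\{\cost(\mathcal C_1),\cost(\mathcal C_2)\}\le\frac{1+\delta}2\sum_e(b^1_e+b^2_e)=\frac32(1+\delta)\cost(y).
\end{equation}

\step{The ellipsoid method.} We use the following case of \cite[Theorem 6.4.1]{GLS}. There is a deterministic algorithm that, given a strong separation oracle for a possibly empty polytope in $\mathbb R^d$ with $0/1$ vertices, decides whether the polytope is empty. If the answers of the oracle have length polynomial in that of the queries, the algorithm takes $\poly(d)$ steps and oracle calls.

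For a number $\Gamma$, let $\mathcal H_\Gamma$ be the convex hull of the incidence vectors of the feasible clusterings of cost at most $\Gamma$. Run this algorithm on $\mathcal H_\Gamma$, and answer a query $(y,t)$ as follows. If the query violates \eqref{eq:Q} or $\cost(y)\le\Gamma$, return the violated constraint. Otherwise run Algorithm~\ref{alg}. If it returns an inequality, then by Lemma~\ref{lem:cut} that inequality strictly separates the query from $\mathcal H_\Gamma$. If it returns a clustering, stop and call $\Gamma$ \emph{successful}. By \eqref{eq:final}, this clustering costs at most $\frac32(1+\delta)\Gamma$.

If $\Gamma$ is not successful, then every query was separated. These answers are valid both for $\mathcal H_\Gamma$ and for the empty polytope, so $\mathcal H_\Gamma$ must be empty. Thus every $\Gamma\ge\OPT$ is successful.

Let $\Delta$ be the least common denominator of the weights. Then $\OPT$ is a multiple of $1/\Delta$ in $[0,n^2]$. Binary search over these multiples finds, in $\poly(L)$ rounds, a successful $\Gamma$ such that $\Gamma-1/\Delta$ is negative or unsuccessful. This $\Gamma$ is at most $\OPT$, so the clustering found costs at most $\frac32(1+\delta)\OPT$. The whole computation uses $\poly(L)$ searches on inputs of length $\poly(L)$, and $\poly(L)$ further time.

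\step{Part (a).} Take $\delta=0$ and search by trying all of the at most $n^{K+1}$ feasible sets.

\step{Part (b).} Lower every negative weight that exceeds $K+1$ to $K+1$. This preserves \eqref{eq:W}, does not increase $\OPT$, and replaces $\tau$ by $\min\{K+1,\tau\}$. Solve the new instance using Lemma~\ref{lem:search} with $\delta=1/\lceil3/(2\eps)\rceil$. While a lowered edge lies inside a cluster, make one of its endpoints a singleton. In the new instance, this saves at least $K+1$ and costs at most $K$. When no such edge remains, the clustering has the same cost in both instances, and this cost is at most $(\frac32+\eps)\OPT$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
We use the LP relaxation stated in~\cite{Hou}, with threshold pivoting in the style of~\cite{VZW}. Let $y\in[0,1]^{\binom V2}$ minimize $\cost(y)$ subject to the triangle inequalities for $x$ and to $\sum_{z\ne v}y_{vz}\le K$ for all $v$. Set $b_e=4(w^+_ex_e+w^-_ey_e)$, so that $\sum_eb_e\le4\,\OPT$. It suffices to find a feasible set with $\sigma\ge0$ in every nonempty $U$.

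An edge with exactly one endpoint in $C$ contributes at least $-\max\{0,1-4x_e\}\ge-y_e$ to $\sigma(C)$. An edge inside $C$ with $x_e\le1/2$ contributes $4w^+_ex_e+w^-_e(3-4x_e)\ge\min\{4x_e,1\}\ge2x_e$. Let $S_u=\{v\in U:x_{uv}\le1/4\}$, where $x_{uu}=0$. Every edge inside $S_u$ has $x_e\le1/2$.

\caze{1}{Some $S_u$ has at least $K+1$ vertices.} Let $C$ consist of any $K+1$ of them. For $v\in C$, the size constraint gives $\sum_{z\notin C}y_{vz}\le\sum_{z\in C}x_{vz}$. Summing over $v\in C$ shows that $\sigma(C)\ge0$.

\caze{2}{Every $S_u$ has at most $K$ vertices.} Expand $\sum_{u\in U}\sigma(S_u)$ into edge contributions. A negative contribution can come only from an edge $vz$ and a set $S_u$ with $u,v,z$ distinct and $x_{uv},x_{vz}\le1/4<x_{uz}$. In such a triangle, the contributions of $vz$ to $\sigma(S_u)$, of $uv$ to $\sigma(S_z)$ and of $uz$ to $\sigma(S_v)$ add up to at least
\[
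(4x_{vz}-1)+(4x_{uv}-1)+1\ge4x_{uz}-1>0 .
\]
Hence the sum is nonnegative, and some $S_u$ has $\sigma(S_u)\ge0$.
\end{proof}

\end{document}
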